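# TIGHT BOUNDARY CONDITIONS FOR FRAMELET BASED DECONVOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

The framelet deconvolution algorithms of Cai and Shen assume that finite data are extended across the boundary so that the undecimated framelet transform remains tight. We determine when such a linear extension exists, for real finitely supported masks whose bounding box contains the origin. On any finite set of pixels, it exists if and only if an explicit index is nonnegative, and we give a formula for all such extensions. In the plane, for nondegenerate masks (which include tensor products) and domains that are locally monotone at a scale fixed by the masks, the index is a positive multiple of the Euler characteristic. Such a domain, if connected, therefore admits a tight extension exactly when it has at most one hole. We then consider long intervals and, for nondegenerate masks, finely sampled connected polygons with sides parallel to the axes. There a tight extension with uniformly exponentially decaying coefficients that reproduces polynomials of degree less than $n$ exists if and only if there are no holes, the bounding box is centered at the origin, and the low pass symbol is $1+O(|\omega|^{2n})$. The masks need not be symmetric.

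*Mathematics subject classification:* 65T60, 42C15, 94A08

*Key words:* Framelet, deconvolution, boundary condition, tight frame, Euler characteristic

## 1. Introduction

In deconvolution one recovers $\mathbf v$ from

$$\mathbf c=\mathbf h*\mathbf v+\epsilon, \tag{1.1}$$

where $\mathbf h$ is a known kernel and $\epsilon$ is noise. The data $\mathbf c$ are observed on a finite set $\Omega$ of pixels, and near the boundary they depend on values of $\mathbf v$ outside $\Omega$. A boundary condition expresses these values linearly through the values inside. It turns convolution with any mask $\mathbf h_\ell$ into a square matrix $H_\ell$.

The framelet approach of [2, 4, 5] makes $\mathbf h$ one of the masks $\mathbf h_0,\dots,\mathbf h_r$ of a tight framelet system [17]. Cai and Shen [2, Section 5] establish the convergence of their algorithms for finite data under the hypothesis that

$$H_0^*H_0+H_1^*H_1+\dots+H_r^*H_r=I \tag{1.2}$$

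holds at each level, and they leave the boundary condition unspecified. We call a boundary condition *tight* if it satisfies (1.2). There are two standard examples on intervals and rectangles. The periodic condition joins unrelated parts of the signal. Half-point reflection is local, but its tightness relies on symmetric or antisymmetric masks, whereas in deconvolution one mask is dictated by the blur. This raises a question: *which masks and domains admit a tight boundary condition, and when can it be local and accurate?*

Reflective and antireflective conditions for deblurring were developed in [16, 18], and accurate boundary models were combined with frames in [3], without the requirement (1.2). The constructions on bounded domains in [6, 13, 19] use special functions adapted to the boundary, so they address a different problem. The closest work known to us is [8], which describes the extensions that keep a critically sampled two-channel transform on an interval orthogonal. We know of no earlier classification for redundant undecimated transforms or for planar domains.

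In this paper we answer the question in three steps. The masks are real and finitely supported, and their bounding box contains the origin.

- For every finite $\Omega$, a tight condition exists if and only if a difference of two ranks, the index, is nonnegative. Suppose this holds and $\Omega$ determines the polynomials of degree less than $n$. Then the condition can be chosen to reproduce them if and only if $\operatorname{Re}\widehat{\mathbf h}_0=1+O(|\omega|^{2n})$ (Theorem 4.1).
- For nondegenerate bivariate masks of size $(m_1+1)\times(m_2+1)$ and sufficiently regular $\Omega$, the index is $2m_1m_2\chi(\Omega)$, where $\chi$ is the Euler characteristic. If $\chi(\Omega)<0$, every boundary condition violates (1.2) by a fixed amount (Theorem 4.2).
- On long intervals, and for nondegenerate masks on finely sampled connected polygons with sides parallel to the axes, we characterize the existence of tight conditions that are local, in the sense of uniform exponential decay, and reproduce polynomials of degree less than $n$. They exist if and only if there are no holes, the bounding box is centered, and $\widehat{\mathbf h}_0=1+O(|\omega|^{2n})$ (Theorem 4.3).

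The results concern existence and construction. We do not compare the quality of restored images.

Section 2 recalls what is needed about framelets. Section 3 formulates the problem and gives the construction. Section 4 contains the analysis, and Section 5 applies it to the deconvolution algorithms.

## 2. Framelets

By a *bank* we mean real finitely supported masks $\mathbf h_0,\dots,\mathbf h_r$ on $\mathbb Z^d$ such that

$$\sum_{\ell=0}^r|\widehat{\mathbf h}_\ell(\omega)|^2=1,\qquad \widehat{\mathbf h}_0(0)=1, \tag{2.1}$$

where $\widehat{\mathbf h}(\omega)=\sum_k\mathbf h[k]e^{-ik\cdot\omega}$. The first identity is the first condition of the unitary extension principle (UEP) of [17]. It says that $Wf:=(\mathbf h_\ell*f)_{\ell=0}^r$ is an isometry on $\ell_2(\mathbb Z^d)$. With $h_\ell(z):=\sum_k\mathbf h_\ell[k]z^k$, it reads $\sum_\ell h_\ell(z)h_\ell(z^{-1})=1$. It also gives

$$2\big(1-\operatorname{Re}\widehat{\mathbf h}_0\big)=|1-\widehat{\mathbf h}_0|^2+\sum_{\ell\ge1}|\widehat{\mathbf h}_\ell|^2. \tag{2.2}$$

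For $d=1$, the second UEP condition is

$$\sum_{\ell=0}^r\widehat{\mathbf h}_\ell(\omega)\overline{\widehat{\mathbf h}_\ell(\omega+\pi)}=0. \tag{2.3}$$

We impose it only in Corollary 5.1.

Let $S=\mathbb Z^d\cap\prod_i[-a_i,b_i]$ be the smallest box containing the supports of all the masks. We assume throughout that $a_i,b_i\ge0$ and $m_i:=a_i+b_i\ge1$. The bank is *centered* if $a_i=b_i$ for all $i$. Distances in $\mathbb Z^d$ are measured in the maximum norm.

Each polynomial $z^ah_\ell(z)$ defines a multihomogeneous form of degree $(m_1,\dots,m_d)$ on a product of $d$ complex projective lines. The bank is *nondegenerate* if these forms have no common zero. By (2.1), there is no common zero with all $z_i\ne0,\infty$. Hence every univariate bank is nondegenerate, and so is every tensor product of univariate banks. For $d=2$, nondegeneracy means the following:

- at each corner of $S$, some mask is nonzero;
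- for each side of $S$, the polynomials formed by the entries of the masks on that side have no common zero in $\mathbb C\setminus\{0\}$.

Nonseparable examples come from a construction in [10]. Let $\mathbf h_0$ be positive on a box $S$, vanish elsewhere, and have sum 1. Take an orthogonal matrix $O$ with first row $\sqrt{\mathbf h_0}$, and put $\mathbf h_\ell[k]=O_{\ell k}\sqrt{\mathbf h_0[k]}$. Then

$$\sum_\ell\mathbf h_\ell[k]\,\mathbf h_\ell[l]=\delta_{k,l}\,\mathbf h_0[k], \tag{2.4}$$

which implies (2.1). These masks span $\mathbb R^S$, so the bank is nondegenerate. The B-spline banks of [17], written with real masks, and their tensor products are of this type.

## 3. Problem Formulation and Construction

### 3.1. Modeling and Construction

Let $\Omega\subset\mathbb Z^d$ be finite. Its inner and outer layers are

$$X:=\{x\in\Omega:\ x+S\not\subset\Omega\},\qquad Y:=\{x\notin\Omega:\ (x+S)\cap\Omega\ne\emptyset\}.$$

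Vectors indexed by subsets of $\mathbb Z^d$ are extended by zero, and $f_X$ denotes the restriction of $f$ to $X$. The values of $Wf$ on $\Omega$ depend only on the values of $f$ on $\Omega\cup Y$.

A *boundary condition* is a linear map $E:\mathbb R^\Omega\to\mathbb R^Y$. It defines

$$H_\ell f:=\big(\mathbf h_\ell*(f+Ef)\big)_\Omega,\qquad f\in\mathbb R^\Omega. \tag{3.1}$$

It is *tight* if (1.2) holds, with adjoints taken in the Euclidean inner product. Let $\Pi_n$ be the space of real polynomials of total degree less than $n$, so that $\Pi_0=\{0\}$. We say that $E$ has *order* $n$ if $Ep_\Omega=p_Y$ for all $p\in\Pi_n$.

Let $P$ be multiplication by the indicator $1_\Omega$, and put $Q:=W^*PW-P$. Then

$$\langle Qf,f\rangle=\|PWf\|^2-\|Pf\|^2,$$

which makes sense for every $f:\mathbb Z^d\to\mathbb R$. Thus $E$ is tight if and only if this form vanishes on all vectors $f+Ef$.

The matrix $Q$ is symmetric and banded. Since $W^*W=I$, its row $x$ vanishes if $x+S$ lies in $\Omega$ or in its complement. So $Q$ acts on $\mathbb R^X\oplus\mathbb R^Y$, where

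$$Q=\begin{pmatrix}-C_X&B^*\\ B&C_Y\end{pmatrix},\qquad
\begin{aligned}\langle C_Xf,f\rangle&=\|(I-P)Wf\|^2,\\ \langle C_Yg,g\rangle&=\|PWg\|^2,\\ \langle Bf,g\rangle&=\langle PWf,PWg\rangle\end{aligned} \tag{3.2}$$

for $f\in\mathbb R^X$ and $g\in\mathbb R^Y$. The matrix $C_X$ measures the energy that leaves $\Omega$, and $C_Y$ measures the energy that can be supplied from outside. We define

$$\operatorname{ind}(\Omega):=\operatorname{rank}C_Y-\operatorname{rank}C_X.$$

Negative powers of $C_Y$ are taken on its range and set to zero on its kernel. By (3.2), $\operatorname{ran}B\subset\operatorname{ran}C_Y$. Put

$$D:=C_X+B^*C_Y^{-1}B,\qquad T_Xf:=D^{1/2}f_X,\qquad T_Yf:=C_Y^{1/2}f_Y+C_Y^{-1/2}Bf_X.$$

Completing the square gives

$$\langle Qf,f\rangle=\|T_Yf\|^2-\|T_Xf\|^2. \tag{3.3}$$

If $f\in\ker C_X$, then $PWf=Wf$, so $\langle Bf,g\rangle=\langle Wf,Wg\rangle=0$ for all $g\in\mathbb R^Y$. Hence $\ker D=\ker C_X$ and $\operatorname{ran}D=\operatorname{ran}C_X$. This leads to the following construction.

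**Algorithm 3.1**

1. Choose a linear isometry $U:\operatorname{ran}C_X\to\operatorname{ran}C_Y$.
2. Set

$$Ef:=\big(C_Y^{-1/2}UD^{1/2}-C_Y^{-1}B\big)f_X. \tag{3.4}$$

When $C_Y$ is invertible, (3.4) has order $n$ exactly when

$$UT_Xp=T_Yp\qquad\text{for all }p\in\Pi_n. \tag{3.5}$$

### 3.2. Boundary Conditions in [2] and [18]

If (2.4) holds, then $Q$ is diagonal. For the piecewise linear B-spline bank on $\Omega=\{0,\dots,N-1\}$, the left end contributes $\frac14(f[-1]^2-f[0]^2)$ to (3.3). The only rules that cancel this term are $f[-1]=\pm f[0]$, and the plus sign is the half-point reflection of [2]. The antireflective rule $f[-1]=2f[0]-f[1]$ of [18] has order 2 but is not tight. Whole-point reflection becomes tight only if the end points are given weight $\frac12$ in the inner product.

For a nonsymmetric example, take $(\mathbf h_0[-2],\dots,\mathbf h_0[2])=\frac1{16}(1,5,5,3,2)$ and complete it as in (2.4). The left end contributes

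$$\tfrac1{16}\big(2f[-2]^2+5f[-1]^2-6f[0]^2-f[1]^2\big).$$

Reflection does not cancel this. The following rule does, and it reproduces constants:

$$f[-1]=\mu-\tfrac27\Delta,\quad f[-2]=\mu+\tfrac57\Delta,\qquad \mu=\tfrac17(6f[0]+f[1]),\quad \Delta=\sqrt{3/5}\,(f[1]-f[0]).$$

Several ideas used below have precedents. Describing the neutral subspaces of an indefinite form by isometries is classical [1]. Counting the dimensions that a banded isometry carries across a cut goes back to Kitaev's flow [14]. The doubling from $n$ to $2n$ parallels the relation between boundary and interior accuracy in summation by parts [15].

## 4. Analysis of Boundary Conditions

We repeatedly use an elementary fact. If two linear maps $\phi_1,\phi_2$ into Euclidean spaces $V_1,V_2$ satisfy $\|\phi_1f\|=\|\phi_2f\|$ for all $f$, then $\phi_1f\mapsto\phi_2f$ is a well defined isometry on $\operatorname{ran}\phi_1$. It extends to $V_1$ when $\dim V_1\le\dim V_2$.

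**Theorem 4.1.** *Consider any bank and any finite set $\Omega\subset\mathbb Z^d$.*

(a) *A tight boundary condition exists if and only if $\operatorname{ind}(\Omega)\ge0$. The tight conditions are exactly the maps (3.4), up to addition of a linear map with values in $\ker C_Y$.*

(b) *If $\operatorname{ind}(\Omega)<0$, then for every boundary condition the matrix $\sum_\ell H_\ell^*H_\ell$ has at least $|\operatorname{ind}(\Omega)|$ eigenvalues not exceeding $1-\lambda$. Here $\lambda$ is the least positive eigenvalue of $C_X$.*

(c) *Suppose that no nonzero element of $\Pi_n$ vanishes on $\Omega$. A tight condition of order $n$ exists if and only if $\operatorname{ind}(\Omega)\ge0$ and*

$$\operatorname{Re}\widehat{\mathbf h}_0(\omega)=1+O(|\omega|^{2n}),\qquad\omega\to0. \tag{4.1}$$

*Proof.* (a) By (3.3), $E$ is tight if and only if $\|T_Y(f+Ef)\|=\|T_Xf\|$ for all $f\in\mathbb R^\Omega$. The range of $T_X$ is $\operatorname{ran}C_X$, and $T_Y$ takes values in $\operatorname{ran}C_Y$. So tightness means that

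$$C_Y^{1/2}Ef+C_Y^{-1/2}Bf_X=UD^{1/2}f_X$$

for an isometry $U:\operatorname{ran}C_X\to\operatorname{ran}C_Y$. Solving for $Ef$ proves (a).

(b) The vectors $f\in\operatorname{ran}C_X$ with $C_YEf=0$ form a space of dimension at least $|\operatorname{ind}(\Omega)|$. For these vectors $PWEf=0$, so

$$\sum_\ell\|H_\ell f\|^2=\|PWf\|^2=\|f\|^2-\langle C_Xf,f\rangle\le(1-\lambda)\|f\|^2.$$

The min-max principle gives (b).

(c) By (2.2), condition (4.1) is equivalent to

$$\mathbf h_0*p=p,\qquad \mathbf h_\ell*p=0\quad(\ell\ge1),\qquad\text{for all }p\in\Pi_n. \tag{4.2}$$

If $E$ is tight and has order $n$, then $\sum_\ell\|(\mathbf h_\ell*p)_\Omega\|^2=\|p_\Omega\|^2$ on $\Pi_n$. Thus $p\mapsto\mathbf h_0*p$ is a contraction for the norm $\|p_\Omega\|$. It is also unipotent, since $\mathbf h_0*p-p$ has lower degree than $p$. A unipotent operator with bounded powers is the identity. Hence $\mathbf h_0*p=p$. The remaining polynomials $\mathbf h_\ell*p$ then vanish on $\Omega$, and so vanish identically.

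Conversely, (4.2) gives $\langle Qp,p\rangle=0$, that is, $\|T_Xp\|=\|T_Yp\|$ on $\Pi_n$. If $\operatorname{ind}(\Omega)\ge0$, there is an isometry $U$ satisfying (3.5). For the corresponding map (3.4) we have $p_Y-Ep_\Omega\in\ker C_Y$. Since $p\mapsto p_\Omega$ is injective, this difference is removed by adding to $E$ a linear map into $\ker C_Y$. □

### 4.1. Existence on Planar Domains

We call $\Omega$ *$\rho$-regular* if for each $x\in\mathbb Z^d$ there are signs $\varepsilon_1,\dots,\varepsilon_d$ such that $1_\Omega$ is nondecreasing in each direction $\varepsilon_ie_i$ on the window $x+[-\rho,\rho]^d$. In the plane this allows straight sides, corners and staircases.

**Lemma 4.1.** *For a nondegenerate bank there are $\rho_0\ge\max_im_i$ and $\alpha\in(0,1]$ such that $C_X\ge\alpha I$ and $C_Y\ge\alpha I$ for every finite $\rho_0$-regular set.*

*Proof.* Consider the ideal generated by the multihomogeneous forms of the masks. Choose one homogeneous coordinate from each of the $d$ pairs and multiply them. By nondegeneracy and the Nullstellensatz, a power of this product lies in the ideal. Every monomial of sufficiently high degree in each pair is divisible by one of these powers.

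Dehomogenizing, we obtain an integer $L$ with the following property. If $\mathcal K$ is a cube with $L$ points on each side, then the polynomials $z^{-x}h_\ell(z)$, $x\in\mathcal K$, span all Laurent polynomials with exponents in $S-\mathcal K$. Identify $z^{-y}$ with the functional $f\mapsto f[y]$. Then $z^{-x}h_\ell(z)$ corresponds to $f\mapsto(\mathbf h_\ell*f)[x]$. Hence, with $c$ depending only on the bank,

$$|f[y]|^2\le c\,\|(Wf)_{\mathcal K}\|^2,\qquad y\in\mathcal K-S. \tag{4.3}$$

Take $\rho_0\ge L$. By regularity, each point of $\Omega$ lies in such a cube contained in $\Omega$, and the same holds for the complement. So each $y\in Y$ lies in $\mathcal K_y-S$ for a cube $\mathcal K_y\subset\Omega$. A given point belongs to boundedly many of these cubes. Summing (4.3) over $y\in Y$ gives $C_Y\ge\alpha I$. Cubes in the complement give the bound for $C_X$. □

For $d=2$, let $\chi(\Omega)$ be the number of components minus the number of holes of the union of the pixels $x+[0,1]^2$, $x\in\Omega$.

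**Lemma 4.2.** *If $d=2$ and $\Omega$ is finite and $\rho$-regular with $\rho\ge\max_im_i$, then $|Y|-|X|=2m_1m_2\chi(\Omega)$.*

*Proof.* Write $u=1_\Omega$. Then $1_Y(x)=\max_{x+S}u-u(x)$ and $1_X(x)=u(x)-\min_{x+S}u$. For a lattice rectangle $R$, let $u_{\pm\pm}$ be the values of $u$ at its corners, and put

$$\kappa(R):=2\max_Ru+2\min_Ru-(u_{++}+u_{+-}+u_{-+}+u_{--}).$$

Since sums of $u$ are invariant under translation,

$$|Y|-|X|=\tfrac12\sum_x\kappa(x+S).$$

If $u$ is monotone on $R$ with signs $\varepsilon_1,\varepsilon_2$, its extrema are attained at opposite corners, and

$$\kappa(R)=\varepsilon_1\varepsilon_2(u_{++}-u_{+-}-u_{-+}+u_{--}).$$

The same signs serve for every subrectangle, and mixed differences telescope. Thus $\kappa(x+S)$ is the sum of $\kappa(\beta)$ over the $2\times2$ blocks $\beta\subset x+S$. Each block lies in $m_1m_2$ translates of $S$, so

$$|Y|-|X|=\tfrac12m_1m_2\sum_\beta\kappa(\beta).$$

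Now $\kappa(\beta)$ is $1$ if $\beta$ contains exactly one point of $\Omega$, is $-1$ if it contains exactly three, and is $0$ otherwise. The last sum is therefore the number of convex corners minus the number of concave corners. Regularity excludes checkerboard blocks, so the boundary consists of disjoint simple closed curves. Each outer curve contributes $4$ and each hole contributes $-4$, as in [11]. The sum is $4\chi(\Omega)$. □

Lemma 4.1 shows that $\operatorname{ind}(\Omega)=|Y|-|X|$. Together with Lemma 4.2 and Theorem 4.1, this proves the following.

**Theorem 4.2.** *Let $d=2$, let the bank be nondegenerate, and let $\Omega$ be finite and $\rho_0$-regular. Then*

$$\operatorname{ind}(\Omega)=2m_1m_2\,\chi(\Omega),$$

*and a tight boundary condition exists if and only if $\chi(\Omega)\ge0$. If $\chi(\Omega)<0$, then for every boundary condition at least $2m_1m_2|\chi(\Omega)|$ eigenvalues of $\sum_\ell H_\ell^*H_\ell$ are at most $1-\alpha$.*

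For the tensor product piecewise linear bank, $C_X$ is diagonal with entries at least $1/16$. On a regular connected domain with two holes, every boundary condition therefore leaves at least eight eigenvalues at or below $15/16$, at any resolution.

Nondegeneracy cannot simply be dropped. The masks $\frac12(\delta_0\pm\delta_{(1,1)})$ have a tight condition on every finite set, obtained by treating each diagonal run of pixels periodically.

### 4.2. Local Boundary Conditions

In this subsection the bank is nondegenerate. If $d=1$, let $\mathcal D=[0,1]$. If $d=2$, let $\mathcal D$ be a connected finite union of closed unit lattice squares whose boundary consists of disjoint simple closed curves. For $t\in\mathbb N$, put

$$\Omega_t:=\{x\in\mathbb Z^d:\ x+[0,1]^d\subset t\mathcal D\}.$$

This set is $\rho_0$-regular when $t>2\rho_0$. A family of matrices $M=M_t$, defined for all large $t$, is *local* if

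$$|M(x,y)|\le Ke^{-\gamma|x-y|}. \tag{4.4}$$

Here and below, $K$ and $\gamma$ are positive constants independent of $t$, which may change from line to line. Sums and products of local families are local. We first derive the necessary conditions.

**Lemma 4.3.** *If there is a local family of tight boundary conditions, then the bank is centered and $\mathcal D$ has no holes.*

*Proof.* For $f\in\mathbb R^X$, tightness and Lemma 4.1 give

$$\|f\|=\|PW(f+Ef)\|\le\sqrt{1-\alpha}\,\|f\|+\|Ef\|.$$

Hence $\|Ef\|\ge\frac\alpha2\|f\|$. By Schur's test, there is $R$ independent of $t$ such that deleting the entries with $|x-y|>R$ changes $E$ by less than $\alpha/2$ in norm. The truncated matrix is still injective on $\mathbb R^X$. Consequently,

$$|F|\le\big|\{y\in Y:\operatorname{dist}(y,F)\le R\}\big|\qquad\text{for all }F\subset X. \tag{4.5}$$

Along a side with outer normal $e_i$, the layers $X$ and $Y$ have thickness $b_i$ and $a_i$. For $d=1$, (4.5) at the right end gives $b_1\le a_1$. For $d=2$, let $F$ be the part of $X$ along a segment of length $l=\lfloor t/3\rfloor$ in the middle of such a side. Then $b_il\le a_i(l+2R)$, and letting $t\to\infty$ gives $b_i\le a_i$. A side with normal $-e_i$ gives the reverse inequality.

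Suppose that $\mathcal D$ has a hole, and let $\Omega'$ be the set of pixels in the corresponding hole of $t\mathcal D$. Around this hole, the inner and outer layers of $\Omega_t$ are the outer and inner layers of $\Omega'$. Since $\chi(\Omega')=1$, Lemma 4.2 shows that $X$ has $2m_1m_2$ more points there than $Y$. For large $t$, the rest of $Y$ is farther away than $R$. This contradicts (4.5). □

**Lemma 4.4.** *If there is a local family of tight boundary conditions of order $n$, then*

$$\widehat{\mathbf h}_0(\omega)=1+O(|\omega|^{2n}),\qquad\omega\to0. \tag{4.6}$$

*Proof.* We may assume $n\ge1$. Theorem 4.1(c) gives (4.2), so $H_0p=p$ and $H_\ell p=0$ for $\ell\ge1$ and $p\in\Pi_n$. By (1.2), also $H_0^*p=p$. Thus $M:=H_0-I$ is local, and both $M$ and $M^*$ annihilate $\Pi_n$.

Fix a primitive vector $\xi\in\mathbb Z^d$ with no zero coordinate. Let $g$ be the univariate mask with $\widehat g(s)=\widehat{\mathbf h}_0(s\xi)-1$. By (4.2), $\widehat g$ vanishes at $0$ to order at least $n$. Suppose that the order is exactly $n+j$ with $0\le j<n$.

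Let $\varphi[k]=\binom{k+n-1}{n-1}$ for $k\ge0$, and $\varphi[k]=0$ for $k<0$. Its generating function is $(1-z)^{-n}$. Hence $\psi:=g*\varphi$ is finitely supported and $\widehat\psi$ vanishes at $0$ to order exactly $j$. In particular,

$$\mu:=\sum_kk^j\psi[k]\ne0.$$

Fix an interior point $x_0$ of $\mathcal D$. Put $k(x)=\xi\cdot x-\lfloor t\,\xi\cdot x_0\rfloor$ and $f[x]=\varphi[k(x)]$ for $x\in\Omega_t$. Since $k(x)^j\in\Pi_n$,

$$\sum_{x\in\Omega_t}k(x)^j\,(Mf)[x]=0. \tag{4.7}$$

If $x-S\subset\Omega_t$, then $(Mf)[x]=\psi[k(x)]$. Call the other points of $\Omega_t$ exceptional. At every point,

$$|(Mf)[x]|\le Ke^{-\gamma|k(x)|}.$$

For $k(x)<0$ this follows from (4.4), because $f$ is supported in $\{k\ge0\}$ and grows polynomially in $k$. For $k(x)\ge0$, first subtract from $f$ the polynomial that agrees with it on $\{k\ge0\}$, which $M$ annihilates.

If $d=1$, there are boundedly many exceptional points, and $|k(x)|\to\infty$ on them. So (4.7) yields $\mu=0$.

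If $d=2$, the lines $k(x)=\text{const}$ are transversal to all sides of $\mathcal D$. Each contains $O(1)$ exceptional points, so (4.7) gives

$$\sum_{x\in\Omega_t}k(x)^j\psi[k(x)]=O(1).$$

Transversality also makes the length of $\mathcal D\cap\{\xi\cdot x=s\}$ a Lipschitz function of $s$. Each of the finitely many lines on which $\psi[k(x)]\neq0$ therefore contains $ct+O(1)$ points of $\Omega_t$, with the same $c>0$. Thus $c\mu t=O(1)$, and again $\mu=0$.

This contradiction shows that $\widehat{\mathbf h}_0(s\xi)=1+O(s^{2n})$ for all such $\xi$. The homogeneous Taylor terms of $\widehat{\mathbf h}_0-1$ of degree less than $2n$ vanish in all these directions, so they vanish identically. □

For the converse we need two more lemmas. The first says that, under (4.6), polynomials carry no energy through any part of the boundary.

**Lemma 4.5.** *Assume (4.6). There is a decomposition $\langle Qf,g\rangle=\sum_xj_x(f,g)$ into bilinear forms with the following properties:*

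(a) *$j_x=0$ unless the pixel $x$ touches the boundary;*

(b) *$j_x$ has bounded coefficients and involves only points at bounded distance from $x$, with bounds independent of $\Omega$;*

(c) *$j_x(p,q)=0$ for all $p,q\in\Pi_n$.*

*Proof.* For a Laurent polynomial $\Psi(z,w)=\sum\Psi_{kl}z^kw^l$, write

$$\Psi\{f,g\}[x]=\sum_{k,l}\Psi_{kl}f[x-k]\,g[x-l].$$

Then $\langle Qf,g\rangle=\sum_{x\in\Omega}\Phi\{f,g\}[x]$, where $\Phi=\sum_\ell h_\ell(z)h_\ell(w)-1$.

Let $\mathcal I$ be the ideal generated by the $(z-1)^\beta$ and $(w-1)^\beta$, where $\beta$ runs over the multi-indices of total degree $n$. Let $\mathcal J$ be the ideal generated by the $1-z_iw_i$. Put $g_0=h_0-1$ and $g_\ell=h_\ell$ for $\ell\ge1$. By (4.6) and (2.2), $g_0$ vanishes at $z=1$ to order at least $2n$, and each $g_\ell$ to order at least $n$. Hence

$$\Phi=g_0(z)+g_0(w)+\sum_{\ell=0}^rg_\ell(z)g_\ell(w)\in\mathcal I^2.$$

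The substitution $\theta:w\mapsto z^{-1}$ maps $\mathcal I$ into itself, and $\Psi-\theta\Psi\in\mathcal J$ for every $\Psi$. For $\Psi,\Psi'\in\mathcal I$ it follows that

$$\Psi\Psi'-\theta(\Psi\Psi')=(\Psi-\theta\Psi)\Psi'+(\theta\Psi)(\Psi'-\theta\Psi')\in\mathcal J\mathcal I.$$

Since $\theta\Phi=0$ by (2.1), we obtain $\Phi=\sum_i(1-z_iw_i)\Psi_i$ with $\Psi_i\in\mathcal I$. Summation by parts gives the decomposition, with

$$j_x(f,g)=\sum_i\big(1_\Omega(x)-1_\Omega(x+e_i)\big)\Psi_i\{f,g\}[x].$$

Property (c) holds because differences of order $n$ annihilate $\Pi_n$. □

**Lemma 4.6.** *The families $C_Y^{\pm1/2}$, $C_Y^{-1}$, $D^{1/2}$, $T_X$ and $T_Y$ are local.*

*Proof.* We use the argument of Combes and Thomas [7]. Let $M$ be symmetric and local, with spectrum in a fixed interval $[\alpha,\beta]$. For a point $y$, put $\Theta=\operatorname{diag}(e^{\eta|x-y|})$. Schur's test gives $\|\Theta M\Theta^{-1}-M\|\le\alpha/2$ for a small $\eta>0$ independent of $t$ and $y$. Therefore

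$$\|I-\beta^{-1}\Theta M\Theta^{-1}\|\le1-\frac{\alpha}{2\beta}.$$

For each real $s$, the binomial series bounds $\Theta M^s\Theta^{-1}$ uniformly. Its $(x,y)$ entry is $e^{\eta|x-y|}M^s(x,y)$, so $M^s$ is local. Apply this first to the banded matrix $C_Y$, and then to $D$, whose spectrum lies in $[\alpha,1+1/\alpha]$. □

**Theorem 4.3.** *Let $d\in\{1,2\}$, let the bank be nondegenerate, let $\mathcal D$ be as above, and let $n\ge0$. There is a local family of tight boundary conditions of order $n$ on the sets $\Omega_t$ if and only if*

(i) *the bank is centered,*

(ii) *$\mathcal D$ has no holes, and*

(iii) *$\widehat{\mathbf h}_0(\omega)=1+O(|\omega|^{2n})$ as $\omega\to0$.*

*If these conditions hold, and if $d=1$ or (2.4) holds, the family can be chosen with $E(y,x)=0$ whenever $|x-y|$ exceeds a constant.*

*Proof.* Necessity is contained in Lemmas 4.3 and 4.4. Assume (i)–(iii). By Theorem 4.1 and Lemmas 4.1 and 4.6, it suffices to find an isometry $U:\mathbb R^X\to\mathbb R^Y$ that satisfies (3.5) and has bandwidth bounded independently of $t$. Under (2.4), $B=0$ and $C_Y$ and $D$ are diagonal, so $E$ then has the same bandwidth.

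Let $d=1$. For large $t$, all matrices in (3.2) split into one block for each end, and each end has $a_1$ points of $X$ and $a_1$ points of $Y$. By Lemma 4.5, the contribution of each end to $\langle Qp,p\rangle$ vanishes for $p\in\Pi_n$. So $T_Xp$ and $T_Yp$ have equal norms at each end, and $U$ can be chosen block diagonal. Then $E$ is block diagonal too.

Now let $d=2$. The boundary $\Gamma$ of $t\mathcal D$ is a single closed curve. We construct $U$ in four steps.

*Step 1: Cutting the boundary.* Let $\mathcal N$ be a neighborhood of $\Gamma$ of fixed width that contains $X$, $Y$ and all points occurring in the nonzero forms $j_x$. Let $\Lambda$ be a large integer and $t\ge3\Lambda$. The constants in Steps 1–3 do not depend on $\Lambda$.

Cut $\Gamma$ at distance $\Lambda$ on both sides of each corner. Subdivide the remaining straight parts into arcs with integer lengths between $\Lambda$ and $2\Lambda$. Label the cuts $c_i$ cyclically, with arc $i$ running from $c_i$ to $c_{i+1}$. The perpendiculars at the cuts divide $\mathcal N$ into pieces. Write $1_i$ for the indicator of piece $i$, and $X_i,Y_i$ for the parts of $X,Y$ in it.

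To each $x\in\mathcal N$, assign a point $\pi(x)$ at bounded distance from $x$ in the interior of its arc. Let $\sigma_i(x,y)\in\{0,\pm1\}$ be the signed number of times that a shortest path in $\Gamma$ from $\pi(y)$ to $\pi(x)$ crosses $c_i$. Then

$$1_i(x)-1_i(y)=\sigma_i(x,y)-\sigma_{i+1}(x,y). \tag{4.8}$$

Distance along $\Gamma$ is comparable to distance in the plane, uniformly in $t$. So $\sigma_i(x,y)\ne0$ forces $x$ and $y$ to lie within $K(1+|x-y|)$ of $c_i$. Summing first over pairs with a fixed difference $x-y$, we obtain, for any fixed $\gamma>0$,

$$\sum_{x,y}|\sigma_i(x,y)|\,e^{-\gamma|x-y|}\big(1+|x-c_i|+|y-c_i|\big)^{2n}\le K. \tag{4.9}$$

*Step 2: Energy balance.* For $p\in\Pi_n$, let $|p|_i$ be the Euclidean norm of its Taylor coefficients at $c_i$. Thus $|p(x)|\le K(1+|x-c_i|)^n|p|_i$. We claim that there are quadratic forms $J_i$ on $\Pi_n$ and a constant $K_0$ such that

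$$\|1_iT_Yp\|^2-\|1_iT_Xp\|^2=J_i(p)-J_{i+1}(p),\qquad |J_i(p)|\le K_0|p|_i^2. \tag{4.10}$$

Put $T=T_X+T_Y$ and $\Sigma=1_Y-1_X$, so that $Q=T^*\Sigma T$. The left side of the identity in (4.10) equals

$$\langle Qp,1_ip\rangle+\sum_{x,y}\big(1_i(x)-1_i(y)\big)(\Sigma Tp)[x]\,T(x,y)\,p(y).$$

By Lemma 4.5, $\sum_yj_x(p,\delta_y)p(y)=j_x(p,p)=0$. Hence

$$\langle Qp,1_ip\rangle=\sum_{x,y}\big(1_i(y)-1_i(x)\big)j_x(p,\delta_y)\,p(y).$$

In view of (4.8), the identity in (4.10) holds with

$$J_i(p):=\sum_{x,y}\sigma_i(x,y)\Big((\Sigma Tp)[x]\,T(x,y)-j_x(p,\delta_y)\Big)p(y).$$

The bound on $J_i$ follows from Lemmas 4.5 and 4.6 and from (4.9).

*Step 3: Each piece holds enough energy.* We claim that, for large $\Lambda$,

$$\|1_iT_Xp\|^2\ge2K_0\big(|p|_i^2+|p|_{i+1}^2\big),\qquad p\in\Pi_n. \tag{4.11}$$

First, $a_1\ge n$. Otherwise $\widehat{\mathbf h}_0(\omega_1,0)-1$, a trigonometric polynomial of degree at most $a_1$ with a zero of order at least $2n$, would vanish identically. By (2.1), so would $\widehat{\mathbf h}_\ell(\omega_1,0)$ for $\ell\ge1$. All the polynomials on the side $k_1=a_1\geq1$ of $S$ would then vanish at $z_2=1$, contrary to nondegeneracy. Likewise $a_2\ge n$.

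It follows that $X_i$ contains, next to each of its two cuts, a strip of $n$ rows of length $\Lambda$. A nonzero $p\in\Pi_n$ cannot vanish identically on $n$ parallel lines. So the sum of $p^2$ over such a strip increases to infinity with $\Lambda$. By compactness, this divergence is uniform when the Taylor coefficients at the cut have norm 1. Therefore

$$\|p_{X_i}\|\ge\vartheta(\Lambda)\big(|p|_i+|p|_{i+1}\big),\qquad\text{with }\vartheta(\Lambda)\to\infty.$$

Since $D\ge\alpha I$, we have $\|D^{1/2}p_{X_i}\|\ge\sqrt\alpha\,\|p_{X_i}\|$. On the other hand, (4.8), (4.9) and Lemma 4.6 give

$$\|1_iD^{1/2}p_X-D^{1/2}p_{X_i}\|\le K\big(|p|_i+|p|_{i+1}\big).$$

This proves (4.11). Fix $\Lambda$ so large that (4.11) holds and $|X_i|,|Y_i|>3\nu$ for all $i$, where $\nu=\dim\Pi_n$.

*Step 4: The isometry.* Define quadratic forms on $\Pi_n$ by

$$F_i^-(p)=K_0|p|_i^2,\qquad F_i^+=F_i^-+J_i,\qquad G_i(p)=\|1_iT_Xp\|^2-F_{i+1}^+(p)-F_i^-(p).$$

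They are nonnegative by (4.10) and (4.11). Write them as $\|\phi_i^-p\|^2$, $\|\phi_i^+p\|^2$ and $\|\phi_i^0p\|^2$, respectively, with linear maps into $\mathbb R^\nu$. By (4.10),

$$\|1_iT_Xp\|^2=(G_i+F_{i+1}^++F_i^-)(p),\qquad\|1_iT_Yp\|^2=(G_i+F_i^++F_{i+1}^-)(p).$$

Hence there are orthogonal identifications $\mathbb R^{X_i}=(\mathbb R^\nu)^3\oplus X_i'$ and $\mathbb R^{Y_i}=(\mathbb R^\nu)^3\oplus Y_i'$ under which

$$1_iT_Xp=(\phi_i^0p,\ \phi_{i+1}^+p,\ \phi_i^-p,\ 0),\qquad 1_iT_Yp=(\phi_i^0p,\ \phi_i^+p,\ \phi_{i+1}^-p,\ 0).$$

Let $U$ send the first, second and third copies of $\mathbb R^\nu$ in $\mathbb R^{X_i}$ to the corresponding copies in $\mathbb R^{Y_i}$, $\mathbb R^{Y_{i+1}}$ and $\mathbb R^{Y_{i-1}}$, respectively. This gives (3.5).

It remains to map $\bigoplus X_i'$ isometrically into $\bigoplus Y_i'$. We have $\dim Y_i'-\dim X_i'=|Y_i|-|X_i|$. By (i), this is zero on the straight arcs. It is bounded on the corner arcs, whose number is fixed, and its total is $2m_1m_2>0$ by Lemma 4.2.

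List orthonormal bases of the $X_i'$ in order along $\Gamma$, and do the same for the $Y_i'$. Send the $k$th vector of the first list to the $k$th vector of the second. The partial sums of the dimensions differ by a bounded amount, and each space has positive dimension. So every vector moves by a bounded number of arcs, and $U$ has bounded bandwidth. □

Thus, for a nondegenerate bank, a finely sampled polygon with exactly one hole has tight boundary conditions, but no local family of them.

## 5. Deconvolution of Finite Dimensional Data

The algorithms of [2] use the levels $J\le j<0$, and at level $j$ the masks are dilated by $s=2^{-j-1}$. The dilated masks act separately on the cosets of $s\mathbb Z^d$. If $s$ divides $t$, each coset meets $\Omega_t$ in a copy of $\Omega_{t/s}$.

Assume the conditions of Theorem 4.3, and let $t$ be large and divisible by $2^{-J-1}$. Applying the boundary condition for $\Omega_{t/s}$ on each coset gives

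$$\sum_{\ell=0}^rH_{\ell,j}^*H_{\ell,j}=I,\qquad J\le j<0, \tag{5.1}$$

with a condition of order $n$ at each level. The identities (5.1) are all that Theorems 5.1 and 5.2 of [2] require of the boundary conditions.

In deconvolution the kernel is given and the other masks may be chosen. We therefore state the results in terms of a low pass kernel alone.

**Corollary 5.1.** *Let $\mathbf h$ be a real finitely supported kernel on $\mathbb Z$ whose support interval contains $0$. Assume that $\widehat{\mathbf h}(0)=1$ and*

$$\zeta(\omega):=1-|\widehat{\mathbf h}(\omega)|^2-|\widehat{\mathbf h}(\omega+\pi)|^2\ge0.$$

*There is a bank with $\mathbf h_0=\mathbf h$ that satisfies both UEP conditions and has a local family of tight boundary conditions of order $n$ if and only if $\zeta\not\equiv0$ and $\widehat{\mathbf h}(\omega)=1+O(\omega^{2n})$. In that case three high pass masks suffice.*

*Proof.* By Theorem 4.3, we must show that a centered bank satisfying (2.3) exists exactly when $\zeta\not\equiv0$. Let $[\sigma,\tau]$ be the support interval of $\mathbf h$.

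Suppose that $\zeta\equiv0$. Then $\mathbf h$ is orthogonal to its nonzero even shifts and $\sigma<\tau$, so $\tau-\sigma$ is odd. The UEP says that the vectors $w_\ell=(\widehat{\mathbf h}_\ell(\omega),\widehat{\mathbf h}_\ell(\omega+\pi))^t$ satisfy $\sum_\ell w_\ell w_\ell^*=I$. Since $\|w_0\|=1$, every other $w_\ell$ is orthogonal to $w_0$. So each high pass mask is orthogonal to all even shifts of $\mathbf h$. If such a mask is nonzero with support interval $[\sigma',\tau']$, then $\sigma'-\tau$ and $\tau'-\sigma$ are odd. Thus $\sigma'\equiv\sigma$ and $\tau'\equiv\tau$ modulo 2. It follows that $m_1$ is odd, and the bank is not centered.

Suppose that $\zeta\not\equiv0$. We use a variant of the construction in [9]. The Fejér–Riesz lemma gives a real mask $\mathbf g\ne0$, supported on even integers, with $|\widehat{\mathbf g}|^2=\zeta/2$. The masks

$$\mathbf h_1[k]=(-1)^k\mathbf h[1-k],\qquad\mathbf h_2[k]=\mathbf g[k],\qquad\mathbf h_3[k]=\mathbf g[k-1]$$

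satisfy (2.1) and (2.3) together with $\mathbf h$, and even shifts preserve both conditions. Take a large $a\equiv1-\tau$ modulo 2, and shift $\mathbf h_1$ so that its left end point is $-a$. One of $\mathbf h_2,\mathbf h_3$ has a right end point of the same parity as $a$. Shift it so that this end point is $a$. Then $S=[-a,a]$. □

In particular, no UEP bank with an orthogonal Daubechies mask as its low pass mask has a local family of tight boundary conditions. In contrast, the interpolatory mask $\frac1{32}(-1,0,9,16,9,0,-1)$, centered at $0$, has a bank with local tight conditions of order 2.

**Corollary 5.2.** *Let $\mathbf h\ge0$ be a finitely supported kernel on $\mathbb Z^2$ with sum 1. Suppose that it has two horizontally adjacent and two vertically adjacent nonzero entries, and let $\mathcal D$ have no holes. Then some bank with $\mathbf h_0=\mathbf h$ has a local family of tight boundary conditions on the sets $\Omega_t$. The family can have order 1 if and only if $\sum_kk\,\mathbf h[k]=0$. For $t\ge2$, no bank with $\mathbf h_0=\mathbf h$ has a tight boundary condition of order 2, local or not.*

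*Proof.* The two-point masks $\sqrt{\mathbf h[k]\mathbf h[l]}\,(\delta_k-\delta_l)$, taken over unordered pairs, complete $\mathbf h$ to a bank; compare [12]. Condition (2.1) is preserved if a high pass mask is replaced by two shifted copies, each divided by $\sqrt2$. Place copies of a horizontal difference of adjacent entries at two opposite corners of a large box $[-a,a]^2$, and copies of a vertical one at the other two. Every corner now carries a nonzero entry, and on every side some mask has exactly one nonzero entry. So the bank is centered and nondegenerate, and Theorem 4.3 applies.

For $n=1$, condition (iii) says that $\sum_kk\,\mathbf h[k]=0$. Finally, $1-\operatorname{Re}\widehat{\mathbf h}=\sum_k\mathbf h[k](1-\cos k\cdot\omega)$ has a nonzero quadratic term, so (4.1) fails for $n=2$. □

We remark that this limit on the order affects the iteration itself. Take the bank

$$\mathbf h_0=\tfrac14(1,2,1),\qquad\mathbf h_1=\tfrac{\sqrt2}4(1,0,-1),\qquad\mathbf h_2=\tfrac14(-1,2,-1)$$

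on $N\ge2$ points, with kernel $\mathbf h_2$, one level, and soft thresholding $\mathcal T$. Iteration (5.9) of [2] becomes

$$\mathbf v_{k+1}=H_2^*\mathcal T\mathbf c+H_0^*\mathcal TH_0\mathbf v_k+H_1^*\mathcal TH_1\mathbf v_k=G\mathbf v_k+O(1),\qquad G=H_0^*H_0+H_1^*H_1,$$

where the error term is bounded independently of $\mathbf v_k$. For any boundary condition of order 2, the polynomial $p(x)=x$ satisfies $\langle Gp,p\rangle=\|p\|^2+N/2$. Hence $G$ has an eigenvalue greater than 1, and the iterates diverge when $\mathbf v_0$ has a sufficiently large component along a corresponding eigenvector. This applies in particular to the antireflective condition.
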